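\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[The generalized fractional Euler--Lagrange equation]{A short proof
of the generalized fractional Euler--Lagrange equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Euler--Lagrange equation of Odzijewicz,
Malinowska and Torres for Lagrangians containing a classical derivative,
a generalized Caputo derivative and a generalized fractional integral.
At an extremizer, the first variation in the direction of the ramp
$t\mapsto\max\{s-t,0\}$ is an affine function of $s$. Differentiating
twice gives the equation, almost everywhere and wherever its left-hand
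side is continuous. No derivative is integrated by parts, and neither the
fundamental lemma nor the du Bois-Reymond lemma is used.
For integrable difference kernels nothing is added to the original
hypotheses. For other kernels we assume, as the original proof tacitly does,
that the first variation converges absolutely and can be computed under
the integral sign. An example with a square-integrable kernel shows that
the theorem is false if this assumption is omitted.
\end{abstract}

\maketitle


\section{Introduction}

Integrals and derivatives of non-integer order are nonlocal operators,
which makes them suited to systems with memory \cite{Kilbas}.
They entered the calculus of variations with Riewe's Lagrangian
treatment of friction \cite{Riewe}. Since there are many such operators,
it is convenient to handle them together, by leaving the kernel
unspecified \cite{Agrawal}. The central result of Odzijewicz, Malinowska
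and Torres in this setting is an Euler--Lagrange equation for functionals
that mix classical derivatives with generalized fractional derivatives
and integrals \cite[Theorem~3.11]{OMT}; see also the survey \cite{OT}.

The proofs known to us start from the first variation in an arbitrary
direction $\eta$, and then work to isolate and remove $\eta$.
In \cite{OMT} this takes three theorems of fractional integration by parts,
the classical formula of integration by parts, and the fundamental lemma
of the calculus of variations. The shortest argument we know, and the
closest to the present one, is that of Bourdin, Odzijewicz and Torres
\cite[Theorem~2]{BOT}. Under growth conditions on the Lagrangian, they pass
to the adjoint operator, integrate by parts against a primitive, and apply
the lemma of du Bois-Reymond \cite{dBR} in its version for integrable
functions and smooth test functions. The integral form
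\eqref{eq:integral} of the equation already appears in their proof.
For Caputo derivatives there are also proofs based on fractional versions
of that lemma \cite{Ferreira,LT,YYM}.

Here no arbitrary direction is introduced, so none has to be removed.
We evaluate the first variation on the ramps $r_s(t)=\max\{s-t,0\}$.
By one interchange of integrals, the Euler--Lagrange expression is the
second derivative of the resulting function of $s$. At an extremizer this
function is affine, and the proof is over. Thus we keep from the earlier
proofs the first variation and Fubini's theorem. The integration by parts
and the variational lemma are replaced by the differentiation of an integral
with respect to its upper limit. The ingredients are classical.
Piecewise linear variations go back to Euler \cite{Euler} and occur in
textbook proofs of the du Bois-Reymond lemma (see, e.g., \cite{Young}),
and reading off a linear functional from its values on truncated powers
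is Peano's idea \cite{Peano}. Our contribution is their direct use on
the generalized fractional problem.

The kernels considered in \cite{OMT} are integrable difference kernels and
square-integrable kernels. For the former we prove the theorem with no
additional hypothesis. For the latter the statement needs a correction:
the proof in \cite{OMT} differentiates under the integral sign, and both
this step and the conclusion can fail (Example~\ref{ex:kernel}).
We prove the theorem whenever that step is valid and the first variation
converges absolutely, and we give a growth condition that ensures both.
Admissible functions are only Lipschitz, so the equation is obtained almost
everywhere and at the points of continuity of its left-hand side.
It can fail at other points (Example~\ref{ex:point}).

Section~\ref{sec:prelim} recalls the operators and justifies the first
variation. Section~\ref{sec:mr} contains the proof of the Euler--Lagrange
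equation (Theorem~\ref{thm:EL}), followed by the natural boundary condition
(Theorem~\ref{thm:free}) and the isoperimetric multiplier rule
(Theorem~\ref{thm:iso}). The two examples are in Section~\ref{sec:ex}.
No result of \cite{OMT} or \cite{BOT} is used.


\section{Basic notions}
\label{sec:prelim}

Fix $a<b$ and $\alpha,\beta\in(0,1)$. All kernels are assumed to be
integrable on the triangle $a\le\tau<t\le b$. We write $\partial_iF$ for
the derivative of $F$ in its $i$th variable, and we follow the notation
of \cite{Agrawal,OMT}.

\begin{definition}[Generalized fractional operators]
For a parameter set $P=\langle a,t,b,p,q\rangle$, with $p,q\in\mathbb{R}$,
and kernels $k_\alpha$, $k_{1-\alpha}$, put
\[
K_P^\alpha f(t)=p\int_a^t k_\alpha(t,\tau)f(\tau)\,d\tau
+q\int_t^b k_\alpha(\tau,t)f(\tau)\,d\tau ,
\]
$A_P^\alpha f=(K_P^{1-\alpha}f)'$ and $B_P^\alpha f=K_P^{1-\alpha}(f')$.
The dual of $P$ is $P^*=\langle a,t,b,q,p\rangle$.
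\end{definition}

Let $\kappa(t,\tau)$ equal $p\,k_\alpha(t,\tau)$ for $\tau<t$ and
$q\,k_\alpha(\tau,t)$ for $\tau>t$. The definition then reads
\begin{equation}
\label{eq:kappa}
K_P^\alpha f(t)=\int_a^b\kappa(t,\tau)f(\tau)\,d\tau,
\qquad
K_{P^*}^\alpha g(\tau)=\int_a^b\kappa(t,\tau)g(t)\,dt .
\end{equation}
Fix parameter sets $P_1,P_2$. Denote by $\kappa_1$ and $\kappa_2$ the
functions $\kappa$ of $K_{P_1}^{1-\alpha}$ and $K_{P_2}^{\beta}$, and put
\[
m_j(t)=\int_a^b|\kappa_j(t,\tau)|\,d\tau,\qquad j=1,2.
\]
For an \emph{integrable difference kernel}, that is, a kernel $k(t-\tau)$
with $k\in L_1([0,b-a])$, we have $m_j\le(|p_j|+|q_j|)\|k\|_1$.
For a square-integrable kernel, $m_j\in L_2$ by the Cauchy--Schwarz inequality.

Given $F=F(t,x,u,v,w)\in C^1([a,b]\times\mathbb{R}^4;\mathbb{R})$
and a Lipschitz function $y$, let
\[
\{y\}(t)=\bigl(t,y(t),y'(t),B_{P_1}^\alpha y(t),K_{P_2}^\beta y(t)\bigr),
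\qquad
\mathcal{J}[y]=\int_a^b F\{y\}(t)\,dt .
\]
When $y$ is fixed we abbreviate $F_i(t)=\partial_iF\{y\}(t)$.

\begin{definition}[First variation]
\label{def:fv}
The functional $\mathcal{J}$ \emph{has a first variation at $y$} if
\begin{equation}
\label{eq:abs}
|F_2|+|F_3|+m_1|F_4|+m_2|F_5|\in L_1([a,b]),
\end{equation}
so that the linear form
\begin{equation}
\label{eq:fv}
\delta\mathcal{J}[\eta]=\int_a^b\bigl(F_2\,\eta+F_3\,\eta'
+F_4\,B_{P_1}^\alpha\eta+F_5\,K_{P_2}^\beta\eta\bigr)\,dt
\end{equation}
is defined for all Lipschitz $\eta$, and if
\begin{equation}
\label{eq:leibniz}
\frac{d}{d\varepsilon}\mathcal{J}[y+\varepsilon\eta]\Big|_{\varepsilon=0}
=\delta\mathcal{J}[\eta]
\end{equation}
for every Lipschitz $\eta$ that vanishes at the endpoints where $y$
is prescribed.
\end{definition}

This is the usual differentiation under the integral sign, which is the
first step of all the proofs mentioned above. We check it for completeness
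(cf.\ \cite[Proposition~3]{BOT}).

\begin{theorem}
\label{thm:fv}
Assume one of the following:
\begin{enumerate}
\item[(i)] $m_1$ and $m_2$ are bounded, as for integrable difference kernels;
\item[(ii)] $m_1,m_2\in L_2$, as for square-integrable kernels, and for each
$R>0$ there is $C_R$ such that, for $|x|,|u|\le R$ and $\rho=1+|v|+|w|$,
\[
|\partial_2F|+|\partial_3F|\le C_R\,\rho^2,\qquad
|\partial_4F|+|\partial_5F|\le C_R\,\rho .
\]
\end{enumerate}
Then $\mathcal{J}$ has a first variation at every Lipschitz $y$, and
$\mathcal{J}[y+\varepsilon_1\eta_1+\varepsilon_2\eta_2]$ is a $C^1$ function
of $(\varepsilon_1,\varepsilon_2)$ for all Lipschitz $\eta_1,\eta_2$.
\end{theorem}

\begin{proof}
Put $m=1+m_1+m_2\in L_2$. If $|z|,|z'|\le R$, then
$|B_{P_1}^\alpha z|,|K_{P_2}^\beta z|\le Rm$. Hence
\[
|\partial_2F\{z\}|+|\partial_3F\{z\}|
+m\bigl(|\partial_4F\{z\}|+|\partial_5F\{z\}|\bigr)\le Cm^2\in L_1,
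\]
with $C$ independent of $z$: in case (i) because $\{z\}$ stays in a compact
set, and in case (ii) by the growth condition. This gives \eqref{eq:abs}.
It also shows that $F\{z\}-F\{0\}$ is integrable, by the mean value theorem,
and it dominates the derivatives of the integrand in
$\varepsilon_1,\varepsilon_2$, locally uniformly. The remaining claims
follow by dominated convergence.
\end{proof}


\section{Main results}
\label{sec:mr}

We prove the Euler--Lagrange equation in Section~\ref{sec:fp}.
Sections~\ref{sec:fib} and \ref{sec:iso} apply the same computation to a
free endpoint and to an integral constraint. Throughout,
\[
U=F_2+K_{P_2^*}^\beta F_5,\qquad V=F_3+K_{P_1^*}^{1-\alpha}F_4 .
\]


\subsection{Fundamental problem}
\label{sec:fp}

The problem is to minimize or maximize $\mathcal{J}$ over Lipschitz
functions with given boundary values:
\begin{equation}
\label{eq:problem}
\mathcal{J}[y]\longrightarrow\mathrm{extr},\qquad y(a)=y_a,\quad y(b)=y_b .
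\end{equation}

\begin{theorem}[cf.\ Theorem~3.11 of \cite{OMT}]
\label{thm:EL}
Let $y$ solve \eqref{eq:problem}. Suppose that both kernels are integrable
difference kernels or, more generally, that $\mathcal{J}$ has a first
variation at $y$. Then there is a constant $c$ such that
\begin{equation}
\label{eq:integral}
V(s)=c+\int_a^sU(\tau)\,d\tau\quad\text{for almost all }s\in[a,b].
\end{equation}
If, as assumed in \cite{OMT}, $\frac{d}{dt}F_3$ and $A_{P_1^*}^\alpha F_4$
exist and are continuous on $[a,b]$, then
\begin{equation}
\label{eq:EL}
\partial_2F\{y\}(t)-\frac{d}{dt}\partial_3F\{y\}(t)
-A_{P_1^*}^\alpha\partial_4F\{y\}(t)+K_{P_2^*}^\beta\partial_5F\{y\}(t)=0
\end{equation}
almost everywhere, and at every $t\in[a,b]$ where the left-hand side
is continuous.
\end{theorem}

\begin{proof}
For $s\in[a,b]$ let $r_s(t)=\max\{s-t,0\}$. Its derivative is $-1$ on
$(a,s)$ and $0$ on $(s,b)$. Put $\eta=r_s$ in \eqref{eq:fv}.
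By \eqref{eq:kappa}, the last two terms are double integrals, and they
converge absolutely by \eqref{eq:abs}. Integrating first in $t$, we find that
$U,V\in L_1$ and
\begin{equation}
\label{eq:ramp}
\delta\mathcal{J}[r_s]=\int_a^s\bigl((s-\tau)U(\tau)-V(\tau)\bigr)\,d\tau .
\end{equation}
The function $\eta_s=r_s-\frac{s-a}{b-a}\,r_b$ vanishes at $a$ and at $b$.
Since $y$ is an extremizer, \eqref{eq:leibniz} gives
$\delta\mathcal{J}[\eta_s]=0$, that is,
\begin{equation}
\label{eq:affine}
\delta\mathcal{J}[r_s]=-c\,(s-a),
\qquad\text{where } c=-\frac{\delta\mathcal{J}[r_b]}{b-a}.
\end{equation}
Differentiating \eqref{eq:ramp} and \eqref{eq:affine} in $s$ yields
$\int_a^sU\,d\tau-V(s)=-c$ almost everywhere, which is \eqref{eq:integral}.
Under the last hypothesis $V$ is of class $C^1$, so \eqref{eq:integral} holds
for all $s$. Differentiating once more, we get $U-V'=0$ almost everywhere
and wherever $U$ is continuous. This is \eqref{eq:EL}.
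\end{proof}

\begin{remark}
Theorem~\ref{thm:EL} covers every case in which the argument of \cite{OMT}
is valid. For integrable difference kernels this is Theorem~\ref{thm:fv}(i).
If a kernel is square-integrable, that argument starts from
\eqref{eq:leibniz}, and it needs $F_2\in L_1$ and, for its integration by
parts, $F_5\in L_2$. As $F_3$ and $F_4$ are continuous there, and
$m_1,m_2\in L_2$, condition \eqref{eq:abs} follows. The absolute continuity
of $F_4$, also assumed in \cite{OMT}, plays no role in our proof.
\end{remark}

\begin{remark}
For Lipschitz $y$ the function $F_2$ is in general defined only almost
everywhere, and the fundamental lemma gives \eqref{eq:EL} in exactly the
sense stated above. When the left-hand side is continuous, \eqref{eq:EL}
holds for all $t\in[a,b]$. Under the hypotheses of Theorem~\ref{thm:EL},
this is the case if $y\in C^1$ and the kernels are integrable difference
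kernels, because the convolution of an integrable function with a bounded
one is continuous.
\end{remark}


\subsection{Free initial boundary}
\label{sec:fib}

When $y(a)$ is not prescribed, the ramps themselves are admissible variations.

\begin{theorem}[cf.\ Theorem~3.17 of \cite{OMT}]
\label{thm:free}
Let $y$ extremize $\mathcal{J}$ subject only to $y(b)=y_b$, and let
$\mathcal{J}$ have a first variation at $y$. Then the conclusions of
Theorem~\ref{thm:EL} hold with $c=0$. In particular, if $V$ is continuous,
\[
\partial_3F\{y\}(a)
+K_{P_1^*}^{1-\alpha}\partial_4F\{y\}(t)\Big|_{t=a}=0 .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:EL} applies to $y$. Since $r_b(b)=0$, we also have
$\delta\mathcal{J}[r_b]=0$, so $c=0$ in \eqref{eq:affine}.
If $V$ is continuous, take $s=a$ in \eqref{eq:integral}.
\end{proof}


\subsection{Isoperimetric problems}
\label{sec:iso}

Let $G\in C^1([a,b]\times\mathbb{R}^4;\mathbb{R})$ and $\xi\in\mathbb{R}$.
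We add to \eqref{eq:problem} the constraint
\begin{equation}
\label{eq:constraint}
\mathcal{I}[y]=\int_a^bG\{y\}(t)\,dt=\xi .
\end{equation}
Call $y$ an \emph{extremal} for $\mathcal{I}$ if \eqref{eq:integral}, with $G$
in place of $F$, holds for some $c$. Under the regularity assumed in
\cite{OMT}, this means that $G$ satisfies \eqref{eq:EL} almost everywhere.

\begin{theorem}[cf.\ Theorem~3.22 of \cite{OMT}]
\label{thm:iso}
Let $y$ solve \eqref{eq:problem} under the constraint \eqref{eq:constraint},
and suppose that $y$ is not an extremal for $\mathcal{I}$. Assume that
$\mathcal{J}$ and $\mathcal{I}$ have first variations at $y$, and that they
are of class $C^1$ near $(0,0)$ on each family
$y+\varepsilon_1\eta_1+\varepsilon_2\eta_2$ with $\eta_1,\eta_2$ Lipschitz
and zero at $a$ and $b$. (This is automatic in the cases of
Theorem~\ref{thm:fv}.) Then, for some $\lambda\in\mathbb{R}$, the conclusions
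of Theorem~\ref{thm:EL} hold with $F-\lambda G$ in place of $F$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:EL} derives its conclusions from
\eqref{eq:abs} and the vanishing of the first variation on the functions
$\eta_s$. Hence $\delta\mathcal{I}[\eta_\sigma]\neq0$ for some $\sigma$. Put
$\lambda=\delta\mathcal{J}[\eta_\sigma]/\delta\mathcal{I}[\eta_\sigma]$.
For any $s$, apply the Lagrange multiplier rule in $\mathbb{R}^2$ to the
family $y+\varepsilon_1\eta_s+\varepsilon_2\eta_\sigma$. The
$\varepsilon_2$-component shows that the multiplier is $\lambda$, and the
$\varepsilon_1$-component gives
$\delta\mathcal{J}[\eta_s]-\lambda\,\delta\mathcal{I}[\eta_s]=0$.
So the same proof applies to $F-\lambda G$.
\end{proof}


\section{Illustrative examples}
\label{sec:ex}

Two qualifications in Theorem~\ref{thm:EL} are not written in the statement
of \cite[Theorem~3.11]{OMT}: the existence of the first variation for
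general kernels, and the exceptional set of points. We show that neither
can be omitted.

\begin{example}
\label{ex:kernel}
Take $[a,b]=[0,2]$, $y_a=y_b=0$ and $P_2=\langle0,t,2,0,1\rangle$. Let
$k_\beta(t,\tau)=\tau^{-1/3}$ for $0<\tau<1<t$, and $k_\beta=0$ otherwise.
This kernel is square-integrable. With $\ell=\int_1^2y\,dt$, the function
$K_{P_2}^\beta y$ equals $\ell\,t^{-1/3}$ on $(0,1)$ and $0$ on $(1,2)$.
Consider the smooth Lagrangian
\[
F(t,x,u,v,w)=w^2-\Gamma(5/3)\,w+w^5e^{-tw^6}.
\]
Since $\partial_3F=\partial_4F=0$, the regularity assumptions of \cite{OMT}
hold along every $y$. For $\ell\neq0$, the substitution $\theta=\ell^6/t$
in the last term gives
\[
\mathcal{J}[y]
=3\ell^2-\Gamma(2/3)\,\ell
+\ell\int_{\ell^6}^\infty\theta^{-1/3}e^{-\theta}\,d\theta
=3\ell^2-\ell\int_0^{\ell^6}\theta^{-1/3}e^{-\theta}\,d\theta ,
\]
while $\mathcal{J}[y]=0$ for $\ell=0$. As $\Gamma(2/3)\le\frac32$, the last
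integral is at most $\frac32\min\{\ell^4,1\}\le\frac32|\ell|$. Thus
$\mathcal{J}$ is finite, $\mathcal{J}[y]\ge\frac32\ell^2$, and $y\equiv0$ is a
global minimizer. Along it $F_2=0$ and $F_5=-\Gamma(5/3)$, so the left-hand
side of \eqref{eq:EL} equals
\[
-\Gamma(5/3)\int_0^1\tau^{-1/3}\,d\tau=-\Gamma(2/3)\neq0
\qquad\text{for all }t\in(1,2).
\]
Here \eqref{eq:abs} holds, and it is \eqref{eq:leibniz} that fails.
\end{example}

\begin{example}
\label{ex:point}
Take $[a,b]=[-1,1]$, $y_a=y_b=0$ and $F=e^x(u^2-1)^2$. Let $y(t)$ be the
distance from $t$ to the set $\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$.
Then $|y'|=1$ almost everywhere, so $\mathcal{J}[y]=0$ and $y$ is a global
minimizer. Since $0\le y(t)\le t^2$, we have $y'(0)=0$. The function $F_3$
vanishes wherever $y'$ exists, so it extends to the $C^1$ function $0$,
and $F_4=F_5=0$. But $F_2(0)=1$. Hence \eqref{eq:EL} fails at $t=0$,
although $y$ is differentiable there.
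\end{example}


\begin{thebibliography}{99}

\bibitem{Agrawal}
O. P. Agrawal,
\emph{Generalized variational problems and Euler--Lagrange equations},
Comput. Math. Appl. \textbf{59} (2010), 1852--1864.

\bibitem{BOT}
L. Bourdin, T. Odzijewicz and D. F. M. Torres,
\emph{Existence of minimizers for generalized Lagrangian functionals and a
necessary optimality condition --- application to fractional variational
problems}, Differential Integral Equations \textbf{27} (2014), 743--766.
arXiv:1403.3937.

\bibitem{dBR}
P. du Bois-Reymond,
\emph{Erl\"auterungen zu den Anfangsgr\"unden der Variationsrechnung},
Math. Ann. \textbf{15} (1879), 283--314.

\bibitem{Euler}
L. Euler,
\emph{Methodus inveniendi lineas curvas maximi minimive proprietate gaudentes},
Bousquet, Lausanne and Geneva, 1744.

\bibitem{Ferreira}
R. A. C. Ferreira,
\emph{Fractional calculus of variations: a novel way to look at it},
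arXiv:1809.02250.

\bibitem{Kilbas}
A. A. Kilbas, H. M. Srivastava and J. J. Trujillo,
\emph{Theory and applications of fractional differential equations},
Elsevier, Amsterdam, 2006.

\bibitem{LT}
M. J. Lazo and D. F. M. Torres,
\emph{The DuBois--Reymond fundamental lemma of the fractional calculus of
variations and an Euler--Lagrange equation involving only derivatives of
Caputo}, J. Optim. Theory Appl. \textbf{156} (2013), 56--67. arXiv:1210.0705.

\bibitem{OMT}
T. Odzijewicz, A. B. Malinowska and D. F. M. Torres,
\emph{Generalized fractional calculus with applications to the calculus of
variations}, Comput. Math. Appl. \textbf{64} (2012), 3351--3366.
Theorem numbers refer to arXiv:1201.5747.

\bibitem{OT}
T. Odzijewicz and D. F. M. Torres,
\emph{The generalized fractional calculus of variations}, arXiv:1401.7291.

\bibitem{Peano}
G. Peano,
\emph{Resto nelle formule di quadratura, espresso con un integrale definito},
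Atti Accad. Lincei Rend. (5) \textbf{22} (1913), 562--569.

\bibitem{Riewe}
F. Riewe,
\emph{Nonconservative Lagrangian and Hamiltonian mechanics},
Phys. Rev. E \textbf{53} (1996), 1890--1899.

\bibitem{Young}
L. C. Young,
\emph{Lectures on the calculus of variations and optimal control theory},
Saunders, Philadelphia, 1969.

\bibitem{YYM}
Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov,
\emph{The Euler--Lagrange and Legendre necessary conditions for fractional
calculus of variations}, arXiv:2506.06736.

\end{thebibliography}

\end{document}
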